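# Robust Resource Matching under an Unknown Volume Limit: A Tight Guarantee for Divisible Water Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

Water transfers may have to be agreed upon before it is known how much water can be moved. We study this problem in a two-sided market with fixed sellers and buyers and public, monotone value functions. Trades are listed in advance and executed in order until an unknown volume limit is reached. When water is divisible, we show that one efficiently computable list obtains at least $(2+\sqrt2)/4\approx0.854$ of the optimal welfare for every limit simultaneously. This factor is the best possible. When water units are indivisible, a single list comes within $\varepsilon$ of the same factor for all limits above a threshold that depends only on $\varepsilon$, and a lottery over lists obtains $4/5$ in expectation for every limit. These results hold for weighted matchings in arbitrary graphs and for matroid intersection. To our knowledge, the best earlier factor in all three settings was $1/\ln4\approx0.721$, due to Matuschke, Skutella and Soto. We thus determine the optimal fractional and asymptotic robustness of matchings. The optimal factor for lotteries remains open and lies between $4/5$ and $(2+\sqrt2)/4$.

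## 1 Introduction

### 1.1 Background

During a drought, a water market moves water from senior right holders to junior farmers who value it more. Adiga et al. [1] model such a market by a bipartite compatibility graph whose agents hold or need ordered water units. For monotone value functions, they reduce welfare maximization to maximum weighted matching. Their experiments show that the outcome of trade depends strongly on water availability.

In that model, every trade in the chosen matching is carried out. In practice, the volume that can be transferred may be limited by a regulator, a broker, or a shared conveyance. Infrastructure bottlenecks are, for example, a significant friction in California's water market [4]. If the limit becomes known only after trades have been approved, the market needs an ordered list of trades that can be cut off at any point. We call such a list a *schedule*. We ask how much welfare a schedule can guarantee, compared with an assignment chosen after the limit is known.

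A single fork in a river already creates a conflict. Suppose that seller $s_1$ and buyer $b_1$ are on the main stem, and that seller $s_2$ and buyer $b_2$ are on different tributaries. Then every seller–buyer pair except $(s_2,b_2)$ is compatible. Let $s_1,s_2,b_1,b_2$ value each unit at $0,\ \sqrt2-1,\ \sqrt2,\ 1$ respectively. Under a small limit, $s_1$ should sell to $b_1$, for a gain of $\sqrt2$ per unit. Under a large limit, this trade should be avoided, since it blocks two trades that each gain $1$.

This is the *robust matching* problem of Hassin and Rubinstein [8]. For a single indivisible matching that must serve every limit, they showed that the optimal factor is $1/\sqrt2$. Water, however, is divisible, and water markets trade many units. In these regimes, the work of Matuschke, Skutella and Soto [11] leaves a gap between $1/\ln4$ and $(2+\sqrt2)/4$. We close this gap by showing that no market is worse than the four-agent example above.

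### 1.2 Contributions

Throughout, $\alpha=(2+\sqrt2)/4$. For water markets, we assume fixed buyer and seller roles and public, monotone value functions.

**Maximizing welfare with divisible water.** We show that a fractional matching can obtain an $\alpha$ fraction of the optimum for all limits at once (Theorem 4.1). It is computed by a linear program. The existence proof uses only that adding an element to a feasible set displaces at most two others. It therefore covers general graphs and intersections of two matroids.

**Indivisible units and large limits.** For matchings and matroid intersection, we show that a single integral solution obtains $\alpha-\varepsilon$ for every limit $k\ge K$, where $K=O(\varepsilon^{-4}\log(1/\varepsilon))$ (Theorem 5.1). The threshold depends neither on the size of the instance nor on the weights.

**Indivisible units and all limits.** We give a lottery that obtains $4/5$ of the optimum in expectation for every limit, including the smallest (Theorem 5.2). This requires a separate argument.

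| Solution | Limits | Earlier guarantee [11] | This paper | Upper bound |
|---|---|---|---|---|
| Fractional matching | all | $1/\ln4$ | $\alpha$ | $\alpha$ |
| One matching | large | $1/\ln4-\varepsilon$ | $\alpha-\varepsilon$ | $\alpha$ |
| Lottery over matchings | all | $1/\ln4$ | $4/5$ | $\alpha$ |

The earlier fractional guarantee follows by averaging the lottery of [11]. The upper bounds come from the known example of [8, 11]. Our contribution is the three guarantees.

## 2 Related work

Liu et al. [10] and Adiga et al. [1] study optimal trading assignments in water markets, with minimum trade sizes and fairness constraints respectively. In both papers, all constraints are known when the assignment is chosen. We use the market model of [1] and its reduction to matching.

Hassin and Rubinstein [8] obtained the factor $1/\sqrt2$ by maximizing the sum of squared weights. Fujita, Kobayashi and Makino [5] extended it to matroid intersection, and Kakimura and Makino [9] to more general independence systems.

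The closest work is that of Matuschke, Skutella and Soto [11]. They round the weights to randomly shifted powers of two and obtain a lottery with factor $1/\ln4$. They also derive a deterministic guarantee for large limits and observe the upper bound $\alpha$ for lotteries. We follow them in passing, by duality, to a weighted average over limits. The exchange property that we use follows from Mestre's 2-extendibility [12], and our rounding step uses a theorem of Chekuri, Vondrák and Zenklusen [3].

Incremental maximization [2] treats unknown cardinality limits for much broader objectives, with weaker guarantees. Online allocation [6, 13] also involves an unknown stopping point. There the order is imposed on the algorithm, whereas here the market chooses it.

## 3 Preliminaries

We write $[r]=\{1,\dots,r\}$, $s^+=\max(s,0)$, and $z(I)=\sum_{e\in I}z_e$.

**Agents and trades.** Each agent has an ordered set of water units with nonnegative values. Values are non-decreasing along the order for a seller and non-increasing for a buyer. The *resources–needs graph* [1] joins a seller's unit to a buyer's unit when the two agents are compatible and the buyer's value is larger. The weight $w_e$ of an edge is the difference of the two values. A *valid trading assignment* pairs units of compatible agents, has no pair with negative gain, and uses an initial segment of each agent's units. Its *welfare* is the sum of its gains.

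**Displacement systems.** Let $E$ be a nonempty finite set with positive weights $w$. Let $\mathcal I$ be a family of subsets of $E$ that contains the singletons and is closed under taking subsets. We call $\mathcal I$ a *displacement system* if it has the following property.

> **(D)** For all $I,J\in\mathcal I$, there is $J'\subseteq J\setminus I$ with $I\cup J'\in\mathcal I$ and $|J\setminus J'|\le2|I|$.

The matchings of any graph satisfy (D): delete the edges of $J$ that meet an edge of $I$. So do the common independent sets of two matroids. In each matroid, $I$ can be extended by at least $|J|-|I|$ elements of $J\setminus I$, and we keep the elements chosen in both. This covers water markets with upper quotas on a laminar family of buyer groups and on a laminar family of seller groups.

**Limits and schedules.** Let $r$ be the largest size of a set in $\mathcal I$, and let $P$ be the convex hull of the incidence vectors of $\mathcal I$. We identify a set with its incidence vector. For an integer limit $k$, let
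$$\mathrm{OPT}_k=\max\{w(I): I\in\mathcal I,\ |I|\le k\}.$$
A point $x\in P$ defines a schedule: list the elements by decreasing weight, with volume $x_e$ for element $e$. Under a real limit $k\ge0$, this schedule earns
$$\mathrm{top}_k(x)=\max\Big\{w\cdot x' : 0\le x'\le x,\ \sum_e x'_e\le k\Big\}.$$
Let $N_x(t)=\sum_{e:\,w_e>t}x_e$. Then
$$\mathrm{top}_k(x)=\int_0^\infty\min\{k,N_x(t)\}\,dt=\min_{\lambda\ge0}\Big(k\lambda+\sum_e x_e(w_e-\lambda)^+\Big).\tag{1}$$
Indeed, the expression being minimized equals $k\lambda+\int_\lambda^\infty N_x(t)\,dt$. One minimizer is $\min\{t\ge0:N_x(t)\le k\}$, which is non-increasing in $k$. By (1), $\mathrm{top}_k(x)$ is concave in $x$, and it is concave and non-decreasing in $k$. Limits above $r$ are equivalent to the limit $r$.

The next lemma lets us ignore the order of each agent's units. Its proof is in Section A of the supplement.

**Lemma 3.1.** *From a matching $M$ of the resources–needs graph, one can efficiently construct a list of unit trades such that, for every $k$, the first $k$ trades (or all of them, if there are fewer) form a valid trading assignment of welfare at least $\mathrm{top}_k(M)$.*

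In particular, $\mathrm{OPT}_k$ is the optimal welfare under limit $k$. The lemma also applies to a rational fractional matching, after every unit is split into equal parts.

**Remark 3.2.** Only the volume limit is uncertain. The agents, their roles and their values do not depend on it. Our running time statements concern matchings in graphs and intersections of two matroids given by independence oracles, with rational weights. For water markets, the input size is the number of water units together with the encoding length of their values.

## 4 Maximizing welfare with divisible water

### 4.1 Problem Definition

**Problem 1 (RobustWelfare).** Given a weighted displacement system, find $x\in P$ that maximizes $\min_{k\in[r]}\mathrm{top}_k(x)/\mathrm{OPT}_k$.

### 4.2 An Optimal Guarantee

**Theorem 4.1.** *Every weighted displacement system has a point $x\in P$ such that, for every real $k\ge0$,*
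$$\mathrm{top}_k(x)\ \ge\ \alpha\cdot\max\Big\{w\cdot x' : x'\in P,\ \sum_e x'_e\le k\Big\}.$$
*In particular, $\mathrm{top}_k(x)\ge\alpha\,\mathrm{OPT}_k$ for every integer $k\ge0$. For matchings and matroid intersection, such a point can be found in polynomial time.*

> **Algorithm 1: A schedule for divisible water.**
> 1. Compute $\mathrm{OPT}_1,\dots,\mathrm{OPT}_r$.
> 2. Maximize $\eta$ over $x\in P$ and $x^1,\dots,x^r$, subject to $0\le x^k\le x$, $\ \sum_e x^k_e\le k$, and $w\cdot x^k\ge\eta\,\mathrm{OPT}_k$ for all $k\in[r]$.
> 3. Output $x$, with its elements listed by decreasing weight.

We must show that the value of this linear program is at least $\alpha$. Its dual replaces $w$ by auxiliary weights $z$. Our first lemma summarizes $z$ by a single sequence that bounds all feasible sets, for all limits at once. Our second lemma supplies the constant.

**Lemma 4.2.** *For every $z\in\mathbb R^E_{\ge0}$, there are numbers $y_1\ge\dots\ge y_r\ge0$ with $2\sum_i y_i=\max_{I\in\mathcal I}z(I)$ and the following property. Let $k\in[r]$, let $J\in\mathcal I$ have at most $k$ elements, and let $\tau\ge0$. Let $\psi$ be concave, non-decreasing and piecewise linear, with $\psi(0)=0$. Then*
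$$\sum_{e\in J}\psi\big((z_e-2\tau)^+\big)\ \le\ 2\sum_{i=1}^k\psi\big((y_i-\tau)^+\big).\tag{2}$$

*Proof.* For $\tau\ge0$, let $\Psi(\tau)=\max_{I\in\mathcal I}\big(z(I)-2\tau|I|\big)$. This function is convex and piecewise linear, has slopes in $\{0,-2,\dots,-2r\}$, and vanishes for large $\tau$. Hence
$$\Psi(\tau)=2\sum_{i=1}^r(y_i-\tau)^+$$
for some $y_1\ge\dots\ge y_r\ge0$. Setting $\tau=0$ gives the stated sum.

For $d\ge0$, write $\langle s\rangle_d=\min(s^+,d)$. We first show that every $J\in\mathcal I$ satisfies
$$\sum_{e\in J}\langle z_e-2\tau\rangle_d\ \le\ \Psi(\tau)-\Psi(\tau+d)\ =\ 2\sum_{i=1}^r\langle y_i-\tau\rangle_d.\tag{3}$$
We may discard the elements of $J$ with $z_e\le2\tau$. Let $I$ attain $\Psi(\tau+d)$, and take $J'$ from (D). Evaluating the set $I\cup J'$ gives
$$\Psi(\tau)\ \ge\ \Psi(\tau+d)+2d|I|+\sum_{e\in J'}(z_e-2\tau).$$
The at most $2|I|$ elements of $J\setminus J'$ contribute at most $2d|I|$ to the left side of (3). This proves (3).

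Now suppose that $|J|\le k$, and put $h=\langle y_k-\tau\rangle_d$. We have
$$\langle z_e-2\tau\rangle_d\le2h+\langle z_e-2\tau-2h\rangle_{d-h},\qquad \langle y_i-\tau-h\rangle_{d-h}=\big(\langle y_i-\tau\rangle_d-h\big)^+.$$
Applying (3) with $\tau+h$ and $d-h$ yields
$$\sum_{e\in J}\langle z_e-2\tau\rangle_d\ \le\ 2kh+2\sum_{i=1}^r\big(\langle y_i-\tau\rangle_d-h\big)^+\ =\ 2\sum_{i=1}^k\langle y_i-\tau\rangle_d.$$
The equality holds because $\langle y_i-\tau\rangle_d$ is at least $h$ for $i\le k$ and at most $h$ for $i>k$. On a bounded interval, $\psi$ is a nonnegative combination of functions $s\mapsto\min(s,d)$, so (2) follows. ∎

Let $c=(\sqrt2-1)^2=3-2\sqrt2$. Note that $\alpha=1/(1+c)$.

**Lemma 4.3.** *For every $Y\ge0$ and every step function $a:[0,Y]\to[1,\infty)$,*
$$\int_0^Y\left(1-\frac{a\big((Y+s)/2\big)}{a(s)}\right)ds\ \le\ c\int_0^Y a(s)\,ds.$$

*Proof.* Let $\rho=\sqrt2-1$ and $\theta(p)=(1-2\rho\sqrt p)^+$. We claim that, for all $p,p'\ge1$,
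$$1-p'/p-cp\ \le\ \theta(p')-2\theta(p).\tag{4}$$
Put $A=\rho\sqrt p$ and $A'=\rho\sqrt{p'}$, so that $A,A'\ge\rho$. The left side of (4) equals
$$1-2A'-(A'/A-A)^2.$$
Since $1-2A'\le\theta(p')$, it suffices to show that $(A'/A-A)^2\ge(2-4A)^+$.

This is clear if $A\ge1/2$. If $A<1/2$, then $A'/A-A\ge\rho/A-A>0$. Consider the function
$$f(A)=(\rho/A-A)^2-(2-4A)=\rho^2/A^2+A^2+4A-2-2\rho,$$
which is convex for $A>0$. We have $f(\rho)=(1+\rho)^2-2=0$. Since $1/\rho=\rho+2$, we also have $f'(\rho)=-2/\rho+2\rho+4=0$. Thus $f\ge0$, which proves (4).

Apply (4) with $p=a(s)$ and $p'=a((Y+s)/2)$, and integrate over $s\in[0,Y]$. The right side integrates to
$$2\int_{Y/2}^Y\theta(a(t))\,dt-2\int_0^Y\theta(a(t))\,dt\ \le\ 0.\qquad∎$$

**Proof of Theorem 4.1.** Fix $\pi_1,\dots,\pi_r>0$. The main task is to prove that
$$\max_{x\in P}\sum_k\pi_k\,\mathrm{top}_k(x)\ \ge\ \alpha\sum_k\pi_k\,\mathrm{OPT}_k.\tag{5}$$

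*Step 1: Duality.* By (1), the sum on the left of (5) is the minimum of
$$\sum_k\pi_k\Big(k\lambda_k+\sum_e x_e(w_e-\lambda_k)^+\Big)$$
over all vectors with $\max_e w_e\ge\lambda_1\ge\dots\ge\lambda_r\ge0$. This expression is continuous, linear in $x$ and convex in $\lambda$. By the minimax theorem, there is such a vector $\lambda$ for which the left side of (5) equals
$$D=\sum_k\pi_k\,k\lambda_k+\max_{I\in\mathcal I}z(I),\qquad\text{where } z_e=g(w_e),\quad g(v)=\sum_k\pi_k(v-\lambda_k)^+.$$
Apply Lemma 4.2 to $z$. Then $D=\sum_k\pi_kk\lambda_k+2\sum_i y_i$.

*Step 2: A bound for each limit.* Let $\zeta_k=g(\lambda_k)$, so that $\zeta_1\ge\dots\ge\zeta_r=0$. For $t\ge0$, define
$$q(t)=\sum_{k:\ \zeta_k\le t}\pi_k,\qquad G(t)=\lambda_r+\int_0^t\frac{ds}{q(s)}.$$
The function $G$ is increasing, concave and piecewise linear. On $[\lambda_r,\infty)$, the function $g$ is strictly increasing with right derivative $q(g(v))$, so $G$ is its inverse there. Consequently, $G(\zeta_k)=\lambda_k$ for all $k$, and $w_e\le G(z_e)$ for all $e$.

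With $\psi(s)=G(\zeta_k+s)-G(\zeta_k)$, we get $w_e\le\lambda_k+\psi\big((z_e-\zeta_k)^+\big)$. Sum this over a set attaining $\mathrm{OPT}_k$, and use (2) with $\tau=\zeta_k/2$. This gives
$$\mathrm{OPT}_k\ \le\ k\lambda_k+2\sum_{i=1}^k\big(G(y_i+\zeta_k/2)-G(\zeta_k)\big)^+.$$
Multiplying by $\pi_k$ and summing, we obtain
$$\sum_k\pi_k\mathrm{OPT}_k\le\sum_k\pi_kk\lambda_k+\sum_{i=1}^rT_i,\qquad T_i=2\sum_{k\ge i}\pi_k\big(G(y_i+\zeta_k/2)-G(\zeta_k)\big)^+.\tag{6}$$

*Step 3: A bound for each $T_i$.* Fix $i$, and let $Y=2y_i$. Define
$$\mu=\sum_{k\ge i}\pi_k,\qquad q_i(t)=\sum_{k\ge i:\ \zeta_k\le t}\pi_k.$$
We have $q_i(t)=0$ for $t<0$, and $0<q_i(t)\le q(t)$ for $t\ge0$. For $t\ge0$, let $a(t)=\mu/q_i(t)\ge1$.

The quantity $\big(G(y_i+\zeta_k/2)-G(\zeta_k)\big)^+$ is the integral of $1/q(t)$ over those $t$ with $2t-Y<\zeta_k\le t$. All such $t$ lie in $[0,Y]$. Therefore,
$$T_i=2\int_0^Y\frac{q_i(t)-q_i(2t-Y)}{q(t)}\,dt\ \le\ 2Y-2\int_{Y/2}^Y\frac{q_i(2t-Y)}{q_i(t)}\,dt.$$
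Substituting $s=2t-Y$ and applying Lemma 4.3 gives
$$T_i\ \le\ Y+\int_0^Y\left(1-\frac{a((Y+s)/2)}{a(s)}\right)ds\ \le\ Y+c\int_0^Y a(s)\,ds.\tag{7}$$

Next, $\lambda_k=G(\zeta_k)\ge\int_0^{\zeta_k}dt/q(t)$. Hence
$$\sum_{k\ge i}\pi_k\lambda_k\ \ge\ \int_0^\infty\frac{\mu-q_i(t)}{q(t)}\,dt\ =\ \int_0^\infty\big(a(t)-1\big)\,dt\ \ge\ \int_0^Ya(t)\,dt-Y.$$
The equality holds because $q(t)=q_i(t)$ for $t<\zeta_i$, and $q_i(t)=\mu$ for $t\ge\zeta_i$. Combining this with (7), we get
$$T_i\ \le\ (1+c)\,2y_i+c\sum_{k\ge i}\pi_k\lambda_k.$$
Since $\sum_i\sum_{k\ge i}\pi_k\lambda_k=\sum_k\pi_kk\lambda_k$, substitution into (6) gives $\sum_k\pi_k\mathrm{OPT}_k\le(1+c)D$. This proves (5).

*Step 4: All limits at once.* By continuity, (5) holds for every $\pi\ge0$. The function $\sum_k\pi_k\big(\mathrm{top}_k(x)-\alpha\,\mathrm{OPT}_k\big)$ is continuous, concave in $x$ and linear in $\pi$. The minimax theorem, with $\pi$ ranging over the simplex, gives an $x\in P$ with $\mathrm{top}_k(x)\ge\alpha\,\mathrm{OPT}_k$ for all $k\in[r]$.

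For a real limit $k$, let $x'\in P$ have total volume at most $k$. Write $x'$ as the mean of a random set $I\in\mathcal I$. By concavity and monotonicity in the limit,
$$\alpha\,w\cdot x'\ \le\ \mathbb E\big[\alpha\,\mathrm{OPT}_{|I|}\big]\ \le\ \mathbb E\big[\mathrm{top}_{|I|}(x)\big]\ \le\ \mathrm{top}_k(x).$$

For matchings and matroid intersection, computing $\mathrm{OPT}_k$ and separating over $P$ take polynomial time [7, 14]. Hence so does Algorithm 1. ∎

**Tightness.** The following proposition is the three-edge example of [8, 11], stated for divisible water and arbitrarily large limits.

**Proposition 4.4.** *Give each agent in the market of Section 1.1 exactly $m$ units. No divisible schedule, and no lottery over schedules, obtains more than an $\alpha$ fraction of the optimum under both limits $m$ and $2m$.*

*Proof.* We have $\mathrm{OPT}_m=\sqrt2\,m$ and $\mathrm{OPT}_{2m}=2m$. Suppose that a schedule contains volume $X$ of trades with gain $\sqrt2$ and volume $X'$ of trades with gain $1$. The capacities of $s_1$ and $b_1$ give $2X+X'\le2m$. The welfare values under the two limits satisfy
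$$W_m\le m+(\sqrt2-1)X,\qquad W_{2m}\le\sqrt2X+X'.$$
Hence
$$\sqrt2\,W_m+W_{2m}\ \le\ (2+\sqrt2)m\ =\ \alpha\big(\sqrt2\,\mathrm{OPT}_m+\mathrm{OPT}_{2m}\big).$$
For a lottery, take expectations. ∎

## 5 Resource matching with indivisible units

We now require integral solutions. The factor $1/\sqrt2$ of [8] can then be exceeded in two ways: by excluding small limits, or by using a lottery.

### 5.1 Large Limits

**Theorem 5.1.** *For every $\varepsilon\in(0,1/2]$, there is a $K=O(\varepsilon^{-4}\log(1/\varepsilon))$ with the following property. Every weighted graph has a matching $I$, and every weighted pair of matroids has a common independent set $I$, such that*
$$\mathrm{top}_k(I)\ge(\alpha-\varepsilon)\,\mathrm{OPT}_k\quad\text{for all integers }k\ge K.$$
*For fixed $\varepsilon$, such a set can be found in expected polynomial time. The constant $\alpha$ cannot be increased, whatever threshold $K(\varepsilon)$ is used.*

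**Proof idea:** We round the point from Theorem 4.1. Weight levels that carry much volume are preserved by concentration. The few heavier elements fit under every large limit, so only their total weight matters. The full proof is in Section B of the supplement.

### 5.2 Lotteries for All Limits

Concentration is of no help for small limits. Here we build solutions directly from property (D).

**Problem 2 (RobustLottery).** Given a weighted displacement system, find a random set $I\in\mathcal I$ that maximizes $\min_{k\in[r]}\mathbb E[\mathrm{top}_k(I)]/\mathrm{OPT}_k$.

The limit is respected in every outcome. Only the welfare is measured in expectation, and the limit does not depend on the outcome of the lottery.

**Theorem 5.2.** *Every weighted displacement system has a random set $I\in\mathcal I$ with $\mathbb E[\mathrm{top}_k(I)]\ge\frac45\,\mathrm{OPT}_k$ for every integer $k\ge1$. For matchings and matroid intersection, its distribution can be computed in polynomial time.*

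For $\pi\ge0$, let $\mu_i=\sum_{k\ge i}\pi_k$ and $F(I)=\sum_k\pi_k\,\mathrm{top}_k(I)$. Thus $F$ multiplies the $i$th largest weight in $I$ by $\mu_i$. Let $O_k$ be a set attaining $\mathrm{OPT}_k$.

> **Algorithm 2: A solution for a weighted average of limits.**
> 1. Set $I_0=\varnothing$.
> 2. For $i=1,\dots,r$, let $I_i$ be a candidate with the largest value of $F$. One candidate is $I_{i-1}$. There is one more for each $0\le n<i$ with $n+i\le r$: apply (D) to $I_n$ and $O_{n+i}$, and add to $I_n$ the $i-n$ heaviest surviving elements (or all of them, if there are fewer).
> 3. Output $I_r$.

Note that $|I_i|\le i$. Let $v_i=F(I_i)-F(I_{i-1})\ge0$. Let $w^k_1\ge\dots\ge w^k_k$ be the weights in $O_k$, padded with zeros.

The set $I_n$ displaces at most $2n$ elements of $O_k$. So the $\ell$th heaviest survivor has weight at least $w^k_{2n+\ell}$, where a missing survivor has weight zero. Place $I_n$ within the first $n$ positions and this survivor in position $n+\ell$. Sorting by weight can only increase the resulting value. Therefore,
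$$\sum_{i=n+1}^{k-n}\mu_i\,w^k_{i+n}\ \le\ \sum_{i=n+1}^{k-n}v_i\qquad(0\le2n<k\le r).\tag{8}$$
The next lemma provides multipliers for these inequalities.

**Lemma 5.3.** *Let $\mu_1\ge\dots\ge\mu_r>0$, let $\mu_s=0$ for $s>r$, and let $\beta>5/4$. There are numbers $\omega_{n,t}\ge0$, indexed by $0\le2n<t\le r$, such that*
$$\sum_{t\le j}\sum_n\omega_{n,t}\sum_{i=n+1}^{j-n}\mu_i=j\quad\text{for all }j\in[r],\tag{9}$$
$$u_i:=\sum_t\sum_{n<i}\omega_{n,t}\,\mu_{\max(t,\,i+n)}\le\beta\quad\text{for all }i\in[r].\tag{10}$$

*Proof.* Call a triple $(n,t,i)$ with $i>n$ a *cell*. It has *position* $i$, *mass* $\omega_{n,t}\mu_i$, and *time* $\max(t,i+n)$. Condition (9) is equivalent to requiring that the cells of each time $j\in[r]$ have total mass $1$.

*The construction.* We start from $\omega=0$ and proceed in steps $j=1,\dots,r$. Step $j$ raises only the variables $\omega_{n,j}$, so it does not affect cells of earlier times.

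At the start of step $j$, the cells of time $j$ with positive mass have the form $(n,t,j-n)$ with $t<j$. Each has at most the mass of the cell $(n,t,j-1-n)$, whose time is $j-1$. Their total mass is therefore at most $1$.

Let $m=\lceil j/2\rceil$. For $n=0,\dots,m-1$ in turn, raise $\omega_{n,j}$ until either the mass of time $j$ equals $1$ or $u_{n+1}=\beta$. In the first case, the step ends.

*The construction preserves (10).* A variable $\omega_{n,j}$ is raised only while $u_1=\dots=u_n=\beta$ and $u_{n+1}<\beta$. The numbers $u_i$ never decrease, so at that moment every variable with a larger first index is zero. It follows from the definition of $u_i$ that $u_{n+1}\ge u_{n+2}\ge\cdots$. The values $u_1,\dots,u_n$ are not affected.

*Every step succeeds.* Suppose that step $j$ fails to reach mass $1$. Then $u_1=\dots=u_m=\beta$. Let $C_s$ be the mass of the cells with time $s$ and position at most $m$. A cell with positive mass and position at most $m$ has time at most $\max(j,2m-1)=j$. Hence
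$$\beta\sum_{i\le m}\mu_i=\sum_{i\le m}\mu_iu_i=\sum_{s\le j}\mu_sC_s,\qquad C_s\le1.\tag{11}$$
This is already a contradiction if $j=1$. Let $j\ge2$, so that steps $1,\dots,m$ have succeeded.

For $\ell\in[m]$, put $\Omega_\ell=\sum_{t\le m}\sum_{n<\ell}\omega_{n,t}$. These numbers are non-decreasing in $\ell$. For $h\le m$, the cells of time at most $h$ have $t\le m$ and position at most $h$. Thus
$$\sum_{\ell\le h}\mu_\ell\,\Omega_\ell\ge h\qquad(h\in[m]).$$
In particular, $\Omega_1>0$. The sequence $\mu_\ell\Omega_\ell-1$ has nonnegative partial sums, and $1/\Omega_\ell$ is positive and non-increasing. Summation by parts gives $\sum_{\ell\le m}(\mu_\ell\Omega_\ell-1)/\Omega_\ell\ge0$, that is,
$$\sum_{\ell\le m}\frac1{\Omega_\ell}\le\sum_{\ell\le m}\mu_\ell.\tag{12}$$

Now consider a time $s=m+\ell\le j$ with $\ell\ge1$. Note that $\ell\le m$. For $t\le m$ and $n<\ell$, the cell $(n,t,s-n)$ has time $s$, position greater than $m$, and mass at least $\omega_{n,t}\mu_s$. Hence $C_s\le1-\mu_s\Omega_\ell$, and
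$$\mu_sC_s\ \le\ \mu_s(1-\mu_s\Omega_\ell)\ \le\ \frac1{4\Omega_\ell}.$$
By (12), the times $s>m$ contribute at most $\frac14\sum_{i\le m}\mu_i$ to the last sum in (11). The times $s\le m$ contribute at most $\sum_{i\le m}\mu_i$. So $\beta\le5/4$, a contradiction. ∎

**Proof of Theorem 5.2.** We first show that, for every $\pi\ge0$, Algorithm 2 satisfies
$$F(I_r)\ \ge\ \tfrac45\sum_k\pi_k\,\mathrm{OPT}_k.\tag{13}$$
This is trivial for $\pi=0$. Otherwise, since $F(I_i)$ is non-decreasing in $i$, we may replace $r$ in the analysis by the largest $k$ with $\pi_k>0$.

Fix $\beta>5/4$ and take $\omega$ from Lemma 5.3. For a given $k$, multiply (8) by $\sum_{t\le k}\omega_{n,t}$ and sum over $n$. By (9), for every $j\le k$, the coefficients of $w^k_1,\dots,w^k_j$ on the left add up to at least $j$. These weights are nonnegative and non-increasing, so the left side is at least $\mathrm{OPT}_k$.

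Next, multiply by $\pi_k$ and sum over $k$. The coefficient of $v_i$ on the right is
$$\sum_t\sum_{n<i}\omega_{n,t}\sum_{k\ge\max(t,\,i+n)}\pi_k\ =\ u_i\ \le\ \beta.$$
Thus $\sum_k\pi_k\mathrm{OPT}_k\le\beta\sum_iv_i=\beta F(I_r)$. Letting $\beta$ tend to $5/4$ proves (13).

By (13), the system
$$\pi\ge0,\qquad\sum_k\pi_k\Big(\tfrac45\,\mathrm{OPT}_k-\mathrm{top}_k(I)\Big)\ge1\quad\text{for all }I\in\mathcal I$$
is infeasible. Farkas' lemma gives multipliers $p_I\ge0$ that sum to $1$ and satisfy $\sum_Ip_I\,\mathrm{top}_k(I)\ge\frac45\mathrm{OPT}_k$ for all $k$. This is the required lottery.

For matchings and matroid intersection, Algorithm 2 is a polynomial-time separation oracle for the system. The ellipsoid method [7] therefore finds an infeasible subsystem of polynomial size. The multipliers for this subsystem are then found by linear programming. ∎

## 6 Future Work

We determined the worst-case cost of an unknown volume limit for divisible water and, asymptotically, for large limits with indivisible units. We did not determine it for lotteries that must also serve small limits. It is natural to ask whether $4/5$ can be raised to $(2+\sqrt2)/4$ in that case. Our proofs use closure under subsets, so they do not cover the lower bound fairness constraints of [1]. Other directions are private valuations and the evaluation of these schedules on data from real basins.

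# Technical Supplement

## A Additional Material for Section 3

**Proof of Lemma 3.1.** List the edges of $M$ by decreasing weight, recording only the seller and the buyer of each. In any such list, let the $\ell$th appearance of an agent use that agent's $\ell$th unit. Every prefix then uses the cheapest units of each seller and the most valuable units of each buyer. Hence, for every $k$, the first $k$ entries have welfare at least $\mathrm{top}_k(M)$.

It remains to remove trades with negative gain. Suppose that entry $t$ has negative gain. Delete it and assign the units again. Prefixes of length less than $t$ do not change.

For $k\ge t$, the new prefix of length $k$ is the old prefix of length $k+1$ without entry $t$. The deletion releases the last unit used in that prefix by the seller of entry $t$, and the last unit used by its buyer. By monotonicity, the gain between these two units is at most the gain of entry $t$, which is negative. So the new prefix has welfare at least $\mathrm{top}_{k+1}(M)\ge\mathrm{top}_k(M)$.

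After at most $|M|$ deletions, every prefix is valid. No agent's total volume increases, so upper quotas on groups of agents are preserved. ∎

## B Additional Material for Section 5

We use the following result.

**Rounding theorem (Chekuri, Vondrák and Zenklusen [3]).** *There is an absolute constant $c_0>0$ with the following property. Let $P$ be a matching polytope or a matroid intersection polytope, and fix $\gamma\in(0,1/2]$. Given $x\in P$, one can efficiently sample a feasible set $I$ with $\Pr[e\in I]=(1-\gamma)x_e$ for all $e$, such that*
$$\Pr\big[|I\cap S|\le(1-\delta)\nu\big]\le\exp(-c_0\gamma\delta^2\nu)$$
*for all $S\subseteq E$, $\delta\in[0,1]$ and $0\le\nu\le\mathbb E|I\cap S|$.*

**Proof of Theorem 5.1.** We prove the bound with $5\varepsilon$ in place of $\varepsilon$, which suffices. Take $x$ from Theorem 4.1 and round it to $I$ with $\gamma=\varepsilon$. Choose an integer $L=O(\varepsilon^{-3}\log(1/\varepsilon))$ such that
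$$L\ge1/\varepsilon,\qquad\sum_{j\ge L}\exp(-c_0\varepsilon^3j/2)\le\varepsilon/2.$$
Let $K=\lceil L/\varepsilon\rceil$ and $t_0=\min\{t\ge0:N_x(t)<L\}$.

*Levels below $t_0$.* Order $E$ by decreasing weight. For each integer $j$ with $L\le j\le x(E)$, let $S_j$ be the shortest prefix with $x(S_j)\ge j$. By the rounding theorem and a union bound, with probability at least $1-\varepsilon/2$ we have $|I\cap S_j|\ge(1-\varepsilon)^2j$ for all these $j$.

For $t<t_0$, the set $\{e:w_e>t\}$ contains $S_j$ for $j=\lfloor N_x(t)\rfloor\ge(1-\varepsilon)N_x(t)$. On the event above, therefore,
$$N_I(t)\ge(1-3\varepsilon)N_x(t)\quad\text{for all }0\le t<t_0.\tag{14}$$

*Levels above $t_0$.* Let
$$Z=\int_{t_0}^\infty\min\{K,N_I(t)\}\,dt,\qquad n=N_I(t_0).$$
Then $0\le Z\le\mathrm{OPT}_K$ and $\mathbb E[n]\le L$. If $n\le K$, then $Z=\int_{t_0}^\infty N_I(t)\,dt$. If $n>K$, this integral is at most the weight of the $n$ heaviest elements of $I$, which is at most $(n/K)\,\mathrm{OPT}_K$. In both cases,
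$$Z\ge\int_{t_0}^\infty N_I(t)\,dt-\frac nK\,\mathrm{OPT}_K.$$
Taking expectations gives $\mathbb E[Z]\ge(1-\varepsilon)\int_{t_0}^\infty N_x(t)\,dt-\varepsilon\,\mathrm{OPT}_K$.

Since $Z$ takes values in $[0,\mathrm{OPT}_K]$, we have $Z\ge\mathbb E[Z]-\varepsilon\,\mathrm{OPT}_K$ with probability at least $\varepsilon$. In that event,
$$Z\ge(1-\varepsilon)\int_{t_0}^\infty N_x(t)\,dt-2\varepsilon\,\mathrm{OPT}_K.\tag{15}$$

*Conclusion.* Both (14) and (15) hold with probability at least $\varepsilon/2$. When they do, (1) gives, for every integer $k\ge K$,
$$\mathrm{top}_k(I)\ \ge\ (1-3\varepsilon)\,\mathrm{top}_k(x)-2\varepsilon\,\mathrm{OPT}_k\ \ge\ (\alpha-5\varepsilon)\,\mathrm{OPT}_k.$$
Here we may assume that $5\varepsilon<\alpha$, since the claim is trivial otherwise. The final inequality can be checked for all $k$ in polynomial time, so we repeat the rounding until it holds. Finally, Proposition 4.4 with $m\ge K$ shows that $\alpha$ cannot be increased. ∎
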